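\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[breaklinks]{hyperref}

\newcommand{\R}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\top}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\odd}{odd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
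\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\title{Row orderings for the deterministic reflective Kaczmarz algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In [Shao, SIAM J. Matrix Anal. Appl. 44(1), 212--239, 2023] and [Shao, arXiv:2407.19226], a consistent linear system is solved by reflecting cyclically in its equations, or in blocks of them, and averaging. The algorithm can fail, and whether it does depends on the order of the equations. We ask for which matrices a successful order exists. First, we prove that one exists if and only if the rows can be split into a basis of the row space and non-orthogonal pairs. More generally, we give a min-max formula for the least dimension of the fixed space of a product of given Euclidean reflections, over all orders, and we find an optimal order in polynomial time. For transpositions the formula reduces to the expressions of Xuong and Nebesk\'y that determine the maximum genus of a graph. Second, when the number of redundant rows is even and no row is orthogonal to a dependent set of rows, we find an order whose convergence time is polynomial in the number of rows, the condition number and one further parameter, which cannot be dispensed with. Third, we show that the existence problem becomes NP-complete when the blocks are prescribed, even if each block has only two rows.
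\end{abstract}

\section{Introduction}

The Kaczmarz method solves a linear system by visiting its equations one at a time, or a few at a time. In the classical method each visit is an orthogonal projection. On a consistent system every cyclic order then converges, and the order affects only the speed \cite{tanabe,oswaldzhou}. This paper concerns the variant in which projections are replaced by reflections and the iterates are averaged. It was introduced by Steinerberger \cite{steinerberger} with random row selection and by Shao \cite{shao23} with cyclic selection, and it was extended to blocks in \cite{shao24}. For the cyclic variant, the order decides whether a solution is found at all.

Let $A$ be a real $m\times n$ matrix of rank $r$ with no zero rows, and put $\beta=m-r$. A \emph{schedule} is an ordered partition $Z=(Z_1,\ldots,Z_p)$ of the row indices such that every submatrix $A_{Z_k}$ has full row rank. An \emph{ordering} is a schedule whose blocks are single rows. One \emph{sweep} for a consistent system $A\vx=\vb$ performs
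\begin{equation}\label{eq:sweep}
\vx\leftarrow \vx+2A_{Z_k}^+(\vb_{Z_k}-A_{Z_k}\vx),\qquad k=1,\ldots,p.
\end{equation}
Its linear part is the orthogonal matrix
\[
\HH_Z=(I-2A_{Z_p}^+A_{Z_p})\cdots(I-2A_{Z_1}^+A_{Z_1}).
\]
Let $\vx_j$ be the iterate after $j$ sweeps and let $\vx_*$ be the solution nearest to $\vx_0$. Then $\vx_j-\vx_*=\HH_Z^j(\vx_0-\vx_*)$. So the error of the average $\frac1N\sum_{j<N}\vx_j$ tends to the orthogonal projection of $\vx_0-\vx_*$ onto the fixed space of $\HH_Z$. That space contains $\ker A$, and we call
\[
d(Z)=\dim\ker(I-\HH_Z)-\dim\ker A
\]
the \emph{defect} of $Z$. If $d(Z)>0$, then for almost every $\vx_0$ the averages converge to a point that is not a solution. If $d(Z)=0$, we say that $Z$ \emph{works}. In that case, summing a geometric series gives
\begin{equation}\label{eq:eta}
\Big\|\frac1N\sum_{j=0}^{N-1}\vx_j-\vx_*\Big\|\le\frac{\eta_Z(A)}{N}\|\vx_0-\vx_*\|,
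\qquad \eta_Z(A)=2\|(I-\HH_Z)^+\|.
\end{equation}
This $\eta_Z(A)$ is the quantity of \cite[Definition 5.6]{shao24}.

The papers \cite{shao23,shao24} show that a working schedule requires $\beta$ to be even, and they give a determinant test for a given schedule. In \cite[Section 5.1]{shao24} it is recommended to use blocks of full row rank and to make $\beta$ even, by adding one row if needed, with the warning that further nonsingularity conditions must hold. One might hope that these conditions can always be met by rearranging the rows. They cannot: there are matrices with $\beta$ even and condition number below $1.3$ for which every schedule has defect at least $n/2-1$ (Example~\ref{ex:parity}). This leads to the question studied here.
\begin{quote}
Which matrices have a working schedule, and how can one be found?
\end{quote}
We have three results: a complete answer to this question, a convergence rate for a suitably chosen ordering, and a hardness theorem for prescribed blocks.

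\subsection{Existence of a working schedule}

Let $\Gamma$ be the graph on the row indices in which two distinct rows are adjacent when they are \emph{not} orthogonal. Call a matching of $\Gamma$ \emph{removable} if deleting all the rows it covers does not lower the rank, and let $\nu(A)$ be the largest number of edges in a removable matching. For a set $S$ of rows, put $\beta(S)=|S|-\Rank(A_S)$. Let $\odd(S)$ be the number of connected components $C$ of the induced graph $\Gamma[S]$ for which $\beta(C)$ is odd. Our main result, Theorem~\ref{thm:main}, is that for every $A$
\begin{equation}\label{eq:minmax}
\min_Z d(Z)\;=\;\beta-2\nu(A)\;=\;\max_{S\subseteq\{1,\ldots,m\}}\big(\odd(S)+\beta(S)-\beta\big).
\end{equation}
The minimum is over all schedules, and it is attained by an ordering. Thus a working schedule exists exactly when the rows split into a basis of the row space and non-orthogonal pairs. When none exists, a single set $S$ certifies that all schedules fail. For rational $A$, an optimal ordering and an optimal $S$ can be computed in polynomial time.

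The closest earlier results concern graphs. For the incidence matrix of a connected graph the reflections are transpositions, and an ordering works when their product is a full cycle. Tsujie and Uchiumi \cite{tsujie} proved that such an ordering exists if and only if the graph has a cellular embedding with one face in an orientable surface. The least number of faces of such an embedding is described by theorems of Xuong \cite{xuong} and Nebesk\'y \cite{nebesky}; see also Jungerman \cite{jungerman}. Furst, Gross and McGeoch \cite{furst} computed it by matroid parity. For incidence matrices, the second and third members of \eqref{eq:minmax} are the expressions of Xuong and Nebesk\'y (Example~\ref{ex:graphs}). Signed graphs and signed cycles were treated by Uchiumi \cite{uchiumi}, and fixed spaces of products of planar reflections are described in \cite{alwadani}.

We borrow from this literature the shape of the formula, the idea of adding elements two at a time, and the use of matroid parity. The new point is that the formula holds for arbitrary Euclidean reflections, where there is no permutation and no surface, and that block reflections cannot improve on it.

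\subsection{Convergence rate of a well-chosen ordering}

The estimate $\eta_Z(A)=O(\kappa^2\log m)$ of \cite{shao23}, where $\kappa$ is the condition number, holds for orderings of linearly independent rows. It is quoted for all matrices in \cite[Section 5.2]{shao24}. For dependent rows, however, no bound in terms of $\kappa$ and $m$ alone is possible, even for the best working ordering (Example~\ref{ex:four}).

Formula \eqref{eq:minmax} suggests what else is needed, since every obstruction other than parity involves a row that is orthogonal to a dependent set of rows. For a matrix with unit rows $A_1,\ldots,A_m$ and $\beta\ge2$, we measure how far this is from happening by
\begin{equation}\label{eq:delta}
\delta(A)=\min_{i}\ \min\Big\{\Big(\sum_j\langle A_i,A_j\rangle^2z_j^2\Big)^{1/2}:\ A^\T\vz=0,\ z_i=0,\ \|\vz\|=1\Big\}.
\end{equation}
We have $\min_{i\ne j}|\langle A_i,A_j\rangle|\le\delta(A)\le1$. Also $\delta(A)>0$ whenever every $r$ rows are independent. In Theorem~\ref{thm:rate} we show that if $\beta$ is even and $\delta(A)>0$, then a local search finds a working ordering with
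\begin{equation}\label{eq:rate}
\eta_Z(A)\le\frac{3m\lceil\log_2m\rceil^2\,\|A\|^2\kappa^2}{\delta(A)} .
\end{equation}
The power of $\delta(A)$ is optimal. We do not claim this for the other factors.

\subsection{Prescribed blocks}

In the block algorithm of \cite{shao24} the partition is fixed in advance, so that only the order of the blocks can be chosen. For blocks of one row, \eqref{eq:minmax} decides in polynomial time whether some order works. In Theorem~\ref{thm:np} we prove that for blocks of two rows the same problem is NP-complete. This holds even for sparse, well-conditioned $0/1$ matrices that have a working ordering of their single rows.

\section{Preliminaries}

\subsection{Notation}

We write $[m]=\{1,\ldots,m\}$ and denote the standard basis vectors by $\ve_i$. The $i$-th row of $A$, as a column vector, is $A_i$. For a matrix $X$, the submatrix with rows in $S$ is $X_S$, and the one with rows in $S$ and columns in $S'$ is $X_{SS'}$. The pseudoinverse is $X^+$, the operator norm is $\|X\|$, and $\kappa=\|A\|\|A^+\|$. We put $G=AA^\T$, and $\R_\va=I-2\va\va^\T$ for a unit vector $\va$.

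The space of linear dependencies among the rows in $S$ is
\[
\D(S)=\{\vz\in\mathbb R^m:\ A^\T\vz=0,\ z_i=0\text{ for all } i\notin S\}.
\]
Its dimension is $\beta(S)$. We write $\D=\D([m])$ and fix a matrix $Q\in\mathbb R^{m\times\beta}$ whose columns form a basis of $\D$. The column space of $A$ is $\D^\perp$. Since $\beta([m]\setminus J)=\beta-\Rank(Q_J)$, we have
\begin{equation}\label{eq:dual}
\Rank(A_{[m]\setminus J})=r\quad\Longleftrightarrow\quad\text{the rows of $Q_J$ are linearly independent.}
\end{equation}

Rescaling a row does not change $\HH_Z$. Moreover, let the columns of $V$ be an orthonormal basis of the row space. Replacing $A$ by $AV$ restricts $\HH_Z$ to the row space and changes none of $G$, $\D$, $d(Z)$ and $\eta_Z(A)$. So we may assume $r=n$ in proofs.

\subsection{Skew-symmetric forms and matroid parity}

The \emph{radical} of a skew-symmetric bilinear form is the set of vectors that pair to zero with all vectors. Its codimension is the rank of the form, which is even. The form is nondegenerate on any complement of the radical. Restriction to a subspace of codimension $k$ lowers the rank by at most $2k$, since it deletes $k$ rows and $k$ columns from a matrix of the form.

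For a skew-symmetric matrix $T$ of even size, $\det T=(\Pf T)^2$. The Pfaffian $\Pf T$ is a signed sum of the products $\prod_{ij\in M}T_{ij}$ over the perfect matchings $M$ of the index set. We use two published results.

\begin{prop}[Minor summation formula \cite{ishikawa}]\label{prop:minor}
If $T\in\mathbb R^{m\times m}$ is skew-symmetric, $U\in\mathbb R^{m\times2s}$ and $2s\le m$, then
\[
\Pf(U^\T TU)=\sum_{J\subseteq[m],\ |J|=2s}\Pf(T_{JJ})\det(U_J).
\]
\end{prop}

\begin{prop}[Linear matroid parity \cite{lovasz81,gabow}]\label{prop:parity}
Given a list of pairs of rational vectors, one can find in deterministic polynomial time a largest sublist whose vectors, counted with multiplicity, are linearly independent.
\end{prop}

The cited algorithms work over any field, and growth of numbers can be avoided in the usual way. Clear denominators, run the algorithm modulo each of the first polynomially many primes, and keep the best answer. Independence modulo a prime implies independence over $\mathbb Q$, and one of these primes does not divide a given nonzero minor of an optimal solution.

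\section{A min-max formula for the defect}

\subsection{From schedules to skew-symmetric forms}

For a schedule $Z$, let $k(i)$ be the position of the block that contains row $i$. With $\sgn0=0$, define
\begin{equation}\label{eq:K}
K_{ij}=\sgn\big(k(i)-k(j)\big)\,G_{ij},\qquad W=G+K,\qquad \Omega=Q^\T KQ.
\end{equation}
The matrices $K$ and $\Omega$ are skew-symmetric. The formula for $\HH_Z$ in the next lemma is \cite[Lemma 5.4]{shao24}, which extends a formula of Brady and Watt \cite{brady}. The formula for $d(Z)$ refines the test in \cite[Propositions 5.13 and 5.14]{shao24}. Analogous rank formulas over the field of two elements are known for permutations and for graph embeddings \cite{cohn,mohar}.

\begin{lem}\label{lem:form}
The matrix $W$ is invertible, $\HH_Z=I-2A^\T W^{-1}A$, and $d(Z)=\beta-\Rank(\Omega)$.
\end{lem}

\begin{proof}
When the rows are listed in the order of the schedule, $W$ is block lower triangular. Its diagonal blocks are the invertible matrices $G_{Z_kZ_k}$, and the blocks below them are $2G_{Z_kZ_l}$. Apply the block reflections to a vector $\vv$ in turn. The $k$-th one subtracts $2A_{Z_k}^\T\vz_{Z_k}$, where
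\[
G_{Z_kZ_k}\vz_{Z_k}=A_{Z_k}\Big(\vv-2\sum_{l<k}A_{Z_l}^\T\vz_{Z_l}\Big).
\]
Together these equations say $W\vz=A\vv$, and the result of the sweep is $\vv-2A^\T\vz$. This proves the formula for $\HH_Z$.

Now assume $r=n$. The map $\vv\mapsto\vz=W^{-1}A\vv$ is an isomorphism onto $\{\vz:W\vz\in\D^\perp\}$. The vector $\vv$ is fixed exactly when $\vz\in\D$, and then $W\vz=K\vz$. So the fixed space is isomorphic to $\{\vz\in\D:K\vz\in\D^\perp\}=Q\ker\Omega$.
\end{proof}

Let $\K$ be the linear space of all skew-symmetric $m\times m$ matrices $T$ with $T_{ij}=0$ unless $ij$ is an edge of $\Gamma$. It contains the matrix $K$ of every schedule. For $T\in\K$, let $\Rad(T,S)$ be the radical of the form $\vy^\T T\vz$ on $\D(S)$, and put
\[
\mu(S)=\min_{T\in\K}\dim\Rad(T,S),\qquad\mu=\mu([m]).
\]
Note that $\mu(S)+\beta(S)$ is always even. Lemma~\ref{lem:form} gives
\begin{equation}\label{eq:relax}
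d(Z)\ge\mu\qquad\text{for every schedule }Z.
\end{equation}
Only finitely many elements of $\K$ come from schedules, but we shall see that one of them attains $\mu$. The first step is an instance of Lov\'asz's algebraic description of matroid parity \cite{lovasz79}.

\begin{lem}\label{lem:matching}
We have $\beta-2\nu(A)\le\mu$.
\end{lem}

\begin{proof}
Write $\beta-\mu=2s$; we may assume $s\ge1$. There are $T\in\K$ and a matrix $U$ with $2s$ columns, all in $\D$, such that $U^\T TU$ is nonsingular. By Proposition~\ref{prop:minor}, some set $J$ of size $2s$ has $\Pf(T_{JJ})\ne0$ and $\det(U_J)\ne0$. The first condition gives a perfect matching of $\Gamma[J]$. The second shows that the rows of $Q_J$ are independent. By \eqref{eq:dual} the matching is removable, so $\nu(A)\ge s$.
\end{proof}

\subsection{From matchings to orderings}

The next lemma shows that two non-orthogonal rows can always be appended to a working sweep in one of their two orders. For transpositions this is \cite[Lemma 2.2]{tsujie}.

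\begin{lem}\label{lem:pair}
Let $R$ be an orthogonal matrix with $I-R$ invertible. Let $\va,\vb$ be unit vectors, and put $c=\va^\T\vb$ and $t=\va^\T(I+R)(I-R)^{-1}\vb$. Then
\[
\det(I-\R_\vb\R_\va R)=(c-t)^2\det(I-R),\qquad
\det(I-\R_\va\R_\vb R)=(c+t)^2\det(I-R).
\]
In particular, one of the two factors is at least $c^2$.
\end{lem}

\begin{proof}
The Cayley transform $C=(I+R)(I-R)^{-1}$ is skew-symmetric, and $2(I-R)^{-1}=I+C$. Let $U$ have columns $\va,\vb$. Then
\[
\R_\va\R_\vb=I-2U\Lambda^{-1}U^\T,\qquad
\Lambda=\begin{pmatrix}1&2c\\0&1\end{pmatrix},\qquad
U^\T(I+C)U=\begin{pmatrix}1&c+t\\c-t&1\end{pmatrix}.
\]
Since $\det(\R_\va\R_\vb)=\det\Lambda=1$, the matrix determinant lemma gives
\[
\det(I-\R_\vb\R_\va R)=\det(\R_\va\R_\vb-R)=\det(I-R)\det\big(\Lambda-U^\T(I+C)U\big).
\]
The last determinant is $(c-t)^2$. Exchanging $\va$ and $\vb$ changes the sign of $t$.
\end{proof}

\begin{prop}\label{prop:construct}
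Let $M$ be a removable matching, and let $B\subseteq[m]$ index a basis of the row space that avoids the rows covered by $M$. Then some ordering $Z$ has $d(Z)\le\beta-2|M|$. If $2|M|=\beta$ and the rows are unit vectors, $Z$ can be chosen so that in addition
\begin{equation}\label{eq:detbound}
\eta_Z(A)\le(\det G_{BB})^{-1/2}\prod_{ij\in M}|G_{ij}|^{-1}.
\end{equation}
\end{prop}

\begin{proof}
Assume that $r=n$ and that the rows are unit vectors. List the rows of $B$ first, in any order. By Lemma~\ref{lem:form} applied to $A_B$, the product $R$ of their reflections has $\det(I-R)=2^n\det G_{BB}>0$. Append the pairs of $M$ one after another, each in the order that gives the larger factor in Lemma~\ref{lem:pair}. The resulting product $R'$ satisfies
\[
\det(I-R')\ge2^n\det G_{BB}\prod_{ij\in M}G_{ij}^2>0.
\]
Finally append the remaining $\beta-2|M|$ rows. Each changes the product by a matrix of rank one, so it raises the dimension of the fixed space by at most one.

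If no rows remain, then $R'=\HH_Z$. The singular values of $(I-\HH_Z)/2$ are the numbers $|1-\lambda|/2\le1$, where $\lambda$ runs over the eigenvalues of $\HH_Z$. The smallest is $1/\eta_Z(A)$. If it is less than $1$, it comes from a non-real $\lambda$ and so occurs at least twice. In either case $\eta_Z(A)^{-2}\ge2^{-n}\det(I-\HH_Z)$, which gives \eqref{eq:detbound}.
\end{proof}

\subsection{The obstruction and the main theorem}

It remains to identify $\mu$ with the maximum in \eqref{eq:minmax}. The argument follows the pattern of the proof of the Tutte--Berge formula through Gallai's lemma \cite{lovaszplummer}; see \cite{geelen} for an algebraic treatment of that formula.

\begin{lem}\label{lem:obstruction}
We have $\mu=\max_{S\subseteq[m]}\big(\odd(S)+\beta(S)-\beta\big)$.
\end{lem}

\begin{proof}
Let $S\subseteq[m]$, and let $C$ run over the components of $\Gamma[S]$. For $\vz\in\D(S)$, the vectors $\sum_{i\in C}z_iA_i$ are mutually orthogonal and sum to zero, so each of them is zero. Also, a matrix $T\in\K$ has no nonzero entries between different components. Hence
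\begin{equation}\label{eq:split}
\D(S)=\bigoplus_C\D(C),\qquad\Rad(T,S)=\bigoplus_C\Rad(T,C).
\end{equation}
If $\beta(C)$ is odd, then $\Rad(T,C)\neq0$. So $T$ has rank at most $\beta(S)-\odd(S)$ on $\D(S)$, and therefore rank at most $\beta(S)-\odd(S)+2(\beta-\beta(S))$ on $\D$. This proves $\mu\ge\odd(S)+\beta(S)-\beta$.

To find a set that gives equality, start from $S=[m]$. Delete single elements for as long as this can be done without decreasing $\mu(S)+\beta(S)$. The final set satisfies $\mu(S)+\beta(S)\ge\mu+\beta$ and
\begin{equation}\label{eq:critical}
\mu(S\setminus\{i\})+\beta(S\setminus\{i\})<\mu(S)+\beta(S)\qquad\text{for all }i\in S.
\end{equation}
It suffices to prove that $\mu(S)=\odd(S)$.

Choose $T\in\K$ with $\dim\Rad(T,S')=\mu(S')$ for all $S'\subseteq[m]$ simultaneously. This is possible because each of these finitely many conditions holds outside the zero set of a nonzero polynomial on $\K$, namely a suitable minor. Put $V=\Rad(T,S)$, and let $\ell_i$ be the functional $\vz\mapsto z_i$ on $V$.

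\emph{Claim 1: $\ell_i\ne0$ for every $i\in S$.} If $\ell_i=0$, then $V\subseteq\D(S\setminus\{i\})$, and so $V\subseteq\Rad(T,S\setminus\{i\})$. Thus $\mu(S\setminus\{i\})\ge\mu(S)$. As $\beta(S\setminus\{i\})\ge\beta(S)-1$, the right side of \eqref{eq:critical} exceeds the left by at most one. Both sides are even, which is a contradiction.

\emph{Claim 2: if $ij$ is an edge of $\Gamma[S]$, then $\ell_i$ and $\ell_j$ are proportional.} Otherwise the form given by $E=\ve_i\ve_j^\T-\ve_j\ve_i^\T\in\K$ is nonzero on $V$. Write $\D(S)=V'\oplus V$. In a basis adapted to this decomposition, the form given by $T+\varepsilon E$ has the matrix
\[
\begin{pmatrix}T'+\varepsilon E_{11}&\varepsilon E_{12}\\ \varepsilon E_{21}&\varepsilon E_{22}\end{pmatrix},
\]
where $T'$ is invertible and $E_{22}\ne0$. For small $\varepsilon\ne0$ the upper left block is invertible, and its Schur complement $\varepsilon E_{22}+O(\varepsilon^2)$ is nonzero. So $T+\varepsilon E\in\K$ has larger rank on $\D(S)$ than $T$, which contradicts the choice of $T$.

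Let $C$ be a component of $\Gamma[S]$. By the two claims and connectedness, the functionals $\ell_i$ with $i\in C$ span a space of dimension exactly one. By \eqref{eq:split}, this says that $\dim\Rad(T,C)=1$, and therefore $\beta(C)$ is odd. Summing over the components gives $\mu(S)=\odd(S)$.
\end{proof}

\begin{thm}[Least defect of a schedule]\label{thm:main}
Let $A$ be a real matrix with no zero rows, and let $\xi(A)$ be the minimum of $d(Z)$ over all schedules. Then
\[
\xi(A)=\beta-2\nu(A)=\max_{S\subseteq[m]}\big(\odd(S)+\beta(S)-\beta\big),
\]
and the minimum is attained by an ordering. In particular, the following are equivalent.
\begin{enumerate}
\item Some schedule works.
\item Some ordering works.
\item The rows can be partitioned into a basis of the row space and non-orthogonal pairs.
\item $\odd(S)\le\beta-\beta(S)$ for every $S\subseteq[m]$.
\end{enumerate}
If $A$ is rational, a minimising ordering and a maximising set $S$ can be found in deterministic polynomial time.
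\end{thm}

\begin{proof}
By \eqref{eq:relax}, Proposition~\ref{prop:construct} and Lemma~\ref{lem:matching},
\[
\mu\le\xi(A)\le\min_{Z\text{ an ordering}}d(Z)\le\beta-2\nu(A)\le\mu.
\]
Together with Lemma~\ref{lem:obstruction}, this proves the formula. The four conditions all say that the common value is zero.

For the algorithm, compute a rational $Q$, and associate with each edge $ij$ of $\Gamma$ the pair formed by rows $i$ and $j$ of $Q$. By \eqref{eq:dual}, a set of edges is a removable matching exactly when the associated vectors, counted with multiplicity, are independent. So Proposition~\ref{prop:parity} finds a largest removable matching. Then follow the construction in Proposition~\ref{prop:construct}. For each pair it is enough to try both orders and keep one for which $I$ minus the product still has rank $r$, and this can be tested in rational arithmetic. Finally, the formula applied to $A_S$ gives $\mu(S)=\beta(S)-2\nu(A_S)$. Hence the deletion process in Lemma~\ref{lem:obstruction} takes $O(m^2)$ further calls to Proposition~\ref{prop:parity}.
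\end{proof}

The theorem tells us how many rows it takes to repair a system. It also gives a large class of matrices for which the parity condition of \cite{shao23,shao24} becomes sufficient after reordering.

\begin{cor}\label{cor:repair}
\begin{enumerate}
\item The least number of rows that must be deleted, without changing the row space, so that a working schedule exists is $\xi(A)$. The same holds for appending rows.
\item Suppose that no row is orthogonal to all members of a linearly dependent set of rows. Then a working ordering exists if and only if $\beta$ is even. This applies when no two rows are orthogonal, and when every $r$ rows are independent.
\end{enumerate}
\end{cor}

\begin{proof}
(1) Take a largest removable matching and a basis that avoids it. Exactly $\xi(A)$ rows are left over. Deleting them, or appending a second copy of each, gives a matrix that satisfies condition 3 of the theorem. Conversely, suppose that $k$ deletions or additions give a matrix with a working schedule. That matrix has a working ordering. Undoing the changes alters the product of the reflections by a matrix of rank at most $k$, so $\xi(A)\le k$.

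(2) If a component $C$ of $\Gamma[S]$ has $\beta(C)>0$, then by hypothesis it is the only component. Hence $\odd(S)\le1$ for all $S$, and $\xi(A)\le1$. Now use $\xi(A)\equiv\beta\pmod2$. For the last assertion, note that if every $r$ rows are independent, then every dependent set spans the row space.
\end{proof}

\section{Convergence rate of a well-chosen ordering}

In this section the rows are unit vectors. The bound \eqref{eq:detbound} applies whenever a working ordering exists, but it is often exponentially large in $m$. We now prove the bound \eqref{eq:rate}. For a working ordering, $\Omega$ is invertible by Lemma~\ref{lem:form}, and we define
\[
Y=Q\,\Omega^{-1}Q^\T,
\]
with $Y=0$ if $\beta=0$. This matrix is skew-symmetric, and its columns lie in $\D$.

\begin{lem}\label{lem:etaformula}
For a working ordering $Z$,
\[
\eta_Z(A)^2=1+\big\|A^+(K-KYK)(A^+)^\T\big\|^2
\qquad\text{and}\qquad
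\|K\|\le\lceil\log_2m\rceil\,\|A\|^2 .
\]
\end{lem}

\begin{proof}
Assume $r=n$. Let $(I-\HH_Z)\vv=2\vw$ and put $\vz=W^{-1}A\vv$. Then $A^\T\vz=\vw$, so $\vz=(A^+)^\T\vw+Q\vy$ for some $\vy$. Since $Q^\T A=0$, we have $Q^\T K\vz=Q^\T W\vz=0$. Solving for $\vy$ gives $\vz=(I-YK)(A^+)^\T\vw$. Therefore
\[
\vv=A^+(G+K)\vz=\vw+A^+(K-KYK)(A^+)^\T\vw.
\]
So $2(I-\HH_Z)^{-1}=I+C$, where $C=A^+(K-KYK)(A^+)^\T$ is skew-symmetric. The first claim follows from $\|I+C\|^2=1+\|C\|^2$.

The second claim is the usual estimate for triangular truncation (compare \cite{oswaldzhou}). Split the ordering into two halves. The off-diagonal part of $K$ has the norm of an off-diagonal block of $G$, which is at most $\|A\|^2$. The two diagonal blocks have the same form as $K$ and size at most $\lceil m/2\rceil$. Induction on $m$ completes the proof.
\end{proof}

For $\beta=0$ this recovers the estimate $O(\kappa^2\log m)$ of \cite{shao23}. For $\beta>0$ we must control $Y$. We do so by making $\det\Omega$ nearly maximal with respect to local changes, an idea familiar from rank-revealing factorisations \cite{gu}.

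\begin{defn}
A \emph{move} takes one row out of an ordering and reinserts it at another position. A working ordering is \emph{stable} if no move multiplies $\det\Omega$ by more than $4$.
\end{defn}

\begin{lem}\label{lem:stable}
For a stable ordering, $|G_{ij}Y_{ij}|\le2$ for all $i,j$.
\end{lem}

\begin{proof}
Fix $i$, and let $j_1,j_2,\ldots$ be the rows that follow it, in order. Moving $i$ to the position just after $j_k$ replaces $K$ by
\[
K+\ve_i\vw^\T-\vw\ve_i^\T,\qquad\vw=2\sum_{l\le k}G_{ij_l}\ve_{j_l}.
\]
This change has rank at most two, however far the row travels. By the matrix determinant lemma and the skew-symmetry of $Y$, it multiplies $\det\Omega$ by
\[
\det\begin{pmatrix}1+\vw^\T Y\ve_i&\vw^\T Y\vw\\-\ve_i^\T Y\ve_i&1-\ve_i^\T Y\vw\end{pmatrix}
=(1+2s_k)^2,\qquad s_k=\sum_{l\le k}G_{ij_l}Y_{j_li}.
\]
By stability, every $s_k$ lies in $[-3/2,1/2]$, and so does $s_0=0$. Hence $|G_{ij_k}Y_{j_ki}|=|s_k-s_{k-1}|\le2$. The rows that precede $i$ are treated in the same way, listing them backwards and changing the sign of $\vw$. Finally, $Y_{ii}=0$.
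\end{proof}

\begin{thm}[Convergence rate of a stable ordering]\label{thm:rate}
Let $A$ have unit rows. Assume that $\beta\ge2$ is even and that the quantity $\delta(A)$ in \eqref{eq:delta} is positive. Then a stable ordering exists, and every stable ordering $Z$ satisfies
\[
\eta_Z(A)\le\frac{3m\lceil\log_2m\rceil^2\,\|A\|^2\kappa^2}{\delta(A)}.
\]
If $A$ is obtained by normalising the rows of a rational matrix, a stable ordering can be found in time polynomial in the bit size of that matrix.
\end{thm}

\begin{proof}
Write $\delta=\delta(A)$ and $L=\lceil\log_2m\rceil$. If row $i$ were orthogonal to a dependent set, then a dependency $\vz$ supported on that set would have $z_i=0$ and $G_{ij}z_j=0$ for all $j$, forcing $\delta=0$. So Corollary~\ref{cor:repair}(2) gives a working ordering. Since $\det\Omega=(\Pf\Omega)^2$, an ordering that maximises $\det\Omega$ works and is stable.

Let $Z$ be stable. The column $Y\ve_i$ lies in $\D$ and its $i$-th entry is zero. By \eqref{eq:delta} and Lemma~\ref{lem:stable},
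\[
\delta^2\|Y\ve_i\|^2\le\sum_jG_{ij}^2Y_{ji}^2\le4m.
\]
Summing over $i$ gives $\|Y\|\le2m/\delta$. Lemma~\ref{lem:etaformula} now yields
\[
\eta_Z(A)\le1+\|A^+\|^2\big(\|K\|+\|K\|^2\|Y\|\big)\le1+L\kappa^2+\frac{2mL^2\|A\|^2\kappa^2}{\delta}.
\]
The stated bound follows because $m\ge3$, $\|A\|\ge1$ and $\delta\le1$.

For the algorithm, start from the ordering of Theorem~\ref{thm:main}. While one of the $O(m^2)$ moves multiplies $\det\Omega$ by more than $4$, perform it. Ratios of these determinants do not depend on the choice of $Q$. They do not depend on row scaling either: for an invertible diagonal $D$, replacing $(A,Q)$ by $(DA,D^{-1}Q)$ leaves $\Omega$ unchanged. We may therefore compute with integer matrices $A$ and $Q$ of polynomial bit size. Then $\det\Omega$ is a positive integer of polynomial bit size throughout, so the search stops after polynomially many moves.
\end{proof}

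By \eqref{eq:eta}, averaging over $\lceil2\eta_Z(A)\rceil$ sweeps halves the error. With restarts as in \cite{shao23}, relative error $\varepsilon$ is therefore reached after $O(\eta_Z(A)\log(1/\varepsilon))$ sweeps.

\section{Block version}

Theorem~\ref{thm:main} allows any partition of the rows. We now suppose that the partition is given and only the order of its blocks is free. Our reduction passes through perfect matchings with conflicting pairs of edges. Matching problems of this kind are known to be hard \cite{darmann}. We need instances with some extra structure, so we construct them directly.

\begin{lem}\label{lem:sat}
From a Boolean formula in conjunctive normal form with three literals per clause, one can construct in polynomial time a simple graph $F$, a set of its edges called \emph{ports}, and a partition of the ports into \emph{conflict pairs}, with the following properties.
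\begin{enumerate}
\item $F$ has maximum degree at most $3$ and has a perfect matching.
\item The ports are vertex-disjoint, and no edge joins two different ports.
\item The two ports of each conflict pair lie in different components of $F$.
\item The formula is satisfiable if and only if some perfect matching of $F$ contains at most one port from each conflict pair.
\end{enumerate}
\end{lem}

\begin{proof}
For a variable with $k\ge1$ occurrences, take a cycle with consecutive edges $f_0,\ldots,f_{6k-1}$. It has two perfect matchings. The even edges stand for ``true'' and the odd edges for ``false''. To occurrence $j\in\{0,\ldots,k-1\}$ assign the port $f_{6j+3}$ if the occurrence is positive, and $f_{6j}$ if it is negated. This port belongs to the chosen matching exactly when the literal is false.

For a clause, take two vertices joined by three internally disjoint paths with five edges each, one path for each literal. The middle edges are ports. This component has three perfect matchings. Each uses the first, third and fifth edges of one path, and the second and fourth edges of the other two. So a perfect matching selects exactly one of the three ports.

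Let $F$ be the disjoint union of these graphs. For each occurrence of a variable, let its port in the cycle and its port in the clause form a conflict pair. A perfect matching avoids all conflicts exactly when every clause selects a true literal. This proves property 4, and the others hold by construction.
\end{proof}

\begin{thm}[Ordering prescribed blocks]\label{thm:np}
The following problem is NP-complete: given a rational matrix $A$ and a partition of its rows into blocks of full row rank, decide whether some order of the blocks works. It remains NP-complete when every block consists of two orthogonal rows, $A$ is a $0/1$ matrix with at most four ones in each row, $\kappa<4$, and $\xi(A)=0$.
\end{thm}

\begin{proof}
The problem is in NP by Lemma~\ref{lem:form}. For hardness, take the graph $F$ of Lemma~\ref{lem:sat}.

\emph{The matrix and its blocks.} Use one coordinate for each vertex and each edge of $F$. For a vertex $v$, put $\vu_v=\ve_v+\sum_{f\ni v}\ve_f$. These vectors are independent. For $v\ne w$, the inner product $\langle\vu_v,\vu_w\rangle$ is $1$ if $vw$ is an edge and $0$ otherwise. Give $A$ two rows $v'$ and $v''$, both equal to $\vu_v$, for each vertex $v$. For each conflict pair $\{vw,xy\}$, form the four blocks
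\begin{equation}\label{eq:blocks}
B_1=\{v',x'\},\qquad B_2=\{v'',y'\},\qquad B_3=\{w',x''\},\qquad B_4=\{w'',y''\}.
\end{equation}
Complete every other row to a block of two by adding a new row, equal to the standard basis vector of a new coordinate. By property 3, the two rows of each block are orthogonal.

The Gram matrix of the $\vu_v$ is the identity plus the signless Laplacian of $F$, so its eigenvalues lie in $[1,7]$. Hence the nonzero eigenvalues of $A^\T A$ lie in $[1,14]$, and $\kappa<4$. The rows $v''$ and the added rows form a basis of the row space, and a perfect matching of $F$ splits the rows $v'$ into non-orthogonal pairs. So $\xi(A)=0$.

\emph{The matrix $\Omega$.} Take the vectors $\ve_{v'}-\ve_{v''}$ as the columns of $Q$, and fix an order of the blocks. We say that $v$ and $w$ \emph{cross} if the positions $k(v'),k(v''),k(w'),k(w'')$ are distinct and exactly one of the first two lies between the last two. If $vw$ is not an edge, then $\Omega_{vw}=0$. If it is an edge, then the four positions are distinct by property 3, and \eqref{eq:K} gives
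\[
\Omega_{vw}=g(k(v'))-g(k(v'')),\qquad g(s)=\sgn(s-k(w'))-\sgn(s-k(w'')).
\]
The function $g$ has a constant value $\pm2$ strictly between $k(w')$ and $k(w'')$, and it vanishes outside the closed interval they bound. Therefore
\begin{equation}\label{eq:cross}
\Omega_{vw}\ne0\quad\Longleftrightarrow\quad vw\text{ is an edge of $F$, and $v$ and $w$ cross.}
\end{equation}

\emph{A working order gives a satisfying assignment.} If the order works, then $\Pf\Omega\ne0$. By \eqref{eq:cross}, $F$ has a perfect matching in which the ends of every edge cross. Among the three ways of splitting four points on a line into two pairs, exactly one gives crossing pairs. In \eqref{eq:blocks}, the edge $vw$ corresponds to the splitting $B_1B_2\,|\,B_3B_4$, and $xy$ corresponds to $B_1B_3\,|\,B_2B_4$. So the matching contains at most one of these edges, and the formula is satisfiable by property 4.

\emph{A satisfying assignment gives a working order.} Let $M$ be a perfect matching as in property 4. Arrange the blocks in three steps.
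\begin{enumerate}
\item Write down the quadruples \eqref{eq:blocks} one after another. Within a quadruple, use the order $B_1,B_3,B_2,B_4$ if $vw\in M$, the order $B_1,B_2,B_3,B_4$ if $xy\in M$, and the order $B_1,B_2,B_4,B_3$ otherwise.
\item For each $uv\in M$ such that $v$ lies on a port and $u$ does not, insert the blocks of $u'$ and $u''$ immediately before and immediately after the block that contains $v'$.
\item For each $uv\in M$ with neither end on a port, append the blocks of $u',v',u'',v''$, in this order, at the end.
\end{enumerate}
Every block is placed exactly once. By property 2, an edge of $F$ is either a port or has an end that lies on no port. After step 1, the ends of a port cross exactly when the port is in $M$, and later insertions do not affect this. The intervals created in step 2 are nested or disjoint. So a vertex $u$ placed in step 2 crosses only the two vertices that have a row in the block it surrounds. One of these is its partner in $M$, and the other lies in a different component of $F$. A vertex placed in step 3 crosses only its partner.

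By \eqref{eq:cross}, $\Omega_{vw}\ne0$ exactly when $vw\in M$. So $\Omega$ has one nonzero entry in each row and each column. It is therefore invertible, and the order works.
\end{proof}

\section{Examples and final comments}

\begin{exa}[Parity is not enough]\label{ex:parity}
Split $\mathbb R^{2k}$ into $k$ orthogonal planes. Take as rows three unit vectors at mutual angles of $120^\circ$ in each plane, together with one arbitrary unit vector $\vu$. Then $\beta=k+1$ and $A^\T A=\frac32I+\vu\vu^\T$, so $\kappa^2=5/3$. The set $S$ of the first $3k$ rows has $\odd(S)=\beta(S)=k$, which gives $\xi(A)\ge k-1$. Equality holds, because $\vu$ and any other row not orthogonal to it form a removable pair. For odd $k\ge3$ the parity condition is satisfied, yet every schedule fails. By Corollary~\ref{cor:repair}, a repair takes $k-1=n/2-1$ extra rows.
\end{exa}

\begin{exa}[The factor $1/\delta$ is needed]\label{ex:four}
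Let $\va,\vb\in\mathbb R^2$ be unit vectors with $\va^\T\vb=c=\cos\phi\in(0,1)$, and let $A$ have two copies of each as its rows. If the copies alternate, $\HH_Z$ is a rotation by $\pm4\phi$. For every other ordering, $\HH_Z=I$. So every working ordering has
\[
\eta_Z(A)=\frac1{2c\sqrt{1-c^2}},\qquad\text{while}\qquad
\delta(A)=c,\quad\kappa^2=\frac{1+c}{1-c},\quad\|A\|^2=2(1+c).
\]
As $c\to0$, we have $\kappa\to1$ and $\eta_Z(A)\sim1/(2\delta(A))$. This matches \eqref{eq:rate} up to a constant. The example also shows that shuffling cannot replace the algorithm of Theorem~\ref{thm:main}: for a direct sum of $k$ copies of $A$, a uniformly random ordering works with probability $3^{-k}$.
\end{exa}

\begin{exa}[Graphs and Weyl groups]\label{ex:graphs}
Let $A$ have a row $\ve_u-\ve_v$ for each edge $uv$ of a connected loopless multigraph $(V,E)$. For an ordering, $\HH_Z$ is a permutation matrix with $d(Z)+1$ cycles. Two edges are adjacent in $\Gamma$ when they share a vertex. It is classical that a connected graph with $e$ edges contains $\lfloor e/2\rfloor$ disjoint pairs of adjacent edges. Hence $\beta-2\nu(A)$ is the minimum, over all spanning trees, of the number of components of the complement of the tree that have an odd number of edges. This is Xuong's expression \cite{xuong}. If $(V,S)$ has $c(S)$ components, of which $b(S)$ have odd cycle rank, then
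\[
\odd(S)+\beta(S)-\beta=b(S)+c(S)-|E\setminus S|-1.
\]
The maximum of this quantity is Nebesk\'y's expression \cite{nebesky}. The case $\xi(A)=0$ gives the spanning tree criterion of \cite[Theorem 1.4]{tsujie}.

In any Weyl group, the least number of reflections needed to write an element $w$ is $\Rank(I-w)$ \cite{carter}. Theorem~\ref{thm:main} therefore shows, uniformly in the type, that the largest reflection length among all rearrangements of a product of reflections is $r-\xi(A)$, where the rows of $A$ are the corresponding roots.
\end{exa}

We end with the limits of these results. They concern averages taken at the ends of sweeps; an algorithm that also averages the intermediate iterates needs a separate analysis. Our procedures for choosing an order are polynomial, but they cost at least as much as solving the system once, although the order can be reused for every right-hand side. Finally, when $\xi(A)=0$ but $\delta(A)=0$, we have only the bound \eqref{eq:detbound}. We do not know whether the least value of $\eta_Z(A)$ over working orderings can be approximated efficiently within a polynomial factor.

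\end{document}
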